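# MadaBoost's Advantages Can Follow Any Small, Slowly Varying Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domingo and Watanabe analyze **MadaBoost** assuming that the advantages of the weak hypotheses never increase. For other sequences they suggest using the smallest advantage seen so far. We determine how badly the assumption can fail when the weak learner returns a best hypothesis from a fixed finite class closed under complement. We allow arbitrary initial distributions and assume that advantages are computed exactly. For both **MadaBoost** and its variant **MB:1/2**, we prove three results. (1) Every sufficiently small and slowly varying positive sequence occurs exactly, after some preparatory rounds, as the advantages of a run. (2) The largest factor by which the advantage can grow within $n$ rounds is $\Theta(\sqrt n)$, whereas for **AdaBoost** it is $O(n^{1/3})$. (3) If the advantage falls temporarily to $\gamma$, using the smallest advantage so far can multiply the number of rounds needed for a given accuracy by $\Omega(1/\gamma)$.

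## 1 Introduction

**MadaBoost** [DW00] is obtained from **AdaBoost** [FS97] by capping each example's weight at its initial value. Its boosting theorem is proved for a variant with smaller steps, **MB:1/2**, under the condition $\gamma_1\ge\gamma_2\ge\cdots$ on the advantages. Domingo and Watanabe defend this condition in two ways: (1) boosting should produce increasingly hard distributions, as experiments suggest [DKM96, DW00], and (2) an advantage that goes up can be replaced by the previous one. In this paper we study the limits of both arguments.

An arbitrary weak learner can violate the condition by withholding its good hypotheses for a while. We therefore use an *exhaustive* learner, which always returns a best hypothesis from a fixed class. The advantage then measures the hardness of the current distribution.

We show that even this learner gives no tendency toward harder distributions. After a preparatory phase, the advantages can follow any prescribed sequence that is small and varies slowly enough. In particular, the advantage can climb from $\gamma$ to a constant in $O(\gamma^{-2})$ rounds, while the error is still at least $\gamma^{O(1)}$. We prove that this number of rounds is optimal.

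The cap is responsible for this behavior. **AdaBoost** needs $\Omega(\gamma^{-3})$ rounds for the same climb, and it cannot complete the climb without driving its error down to $\exp(-\Omega(1/\gamma))$.

The same construction gives a lower bound for the suggested remedy. On some instances **MB:1/2** reaches the desired accuracy in $O(n)$ rounds with its true advantages, but needs $\Omega(n^{3/2})$ rounds with the remedy.

Earlier mathematical work on advantage sequences concerns **AdaBoost**. With an exhaustive learner it can cycle [RDS04], and it can also fail to approach any cycle [Wan26]. Rudin, Schapire and Daubechies [RSD07] study runs in which a non-exhaustive learner keeps the advantages in a prescribed interval. Closest to our upper bounds is the work of Mukherjee, Rudin and Schapire [MRS13], whose argument we adapt for the comparison with **AdaBoost**. Pairs of nearly opposite hypotheses, which we use throughout, also appear in their examples. The potential that we use for capped weights appears in [KK09]. The form of our first theorem is inspired by a result on GMRES [GPS96]. We know of no earlier result on the possible advantage sequences for capped weights, or on the cost of the remedy.

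Section 2 fixes the setting. Section 3 gives the construction, Section 4 determines the fastest growth of the advantage, and Section 5 treats the remedy. Section 6 lists some remaining questions.

## 2 Setting and Technical Goal

### 2.1 The Algorithms

An *instance* consists of a finite set $X$, a distribution $D_0$ on $X$, a target function, and a finite list of hypotheses closed under complement. We identify a hypothesis with the function $u:X\to\{-1,1\}$ that equals $1$ where the hypothesis is correct. Its *edge* under a distribution $D$ is $\mathbb E_Du$, which is twice its advantage.

Let $w(z)=\min(1,e^{-z})$. Note that
$$e^{-d}w(z)\le w(z+d)\le w(z)\qquad(d\ge0).\tag{1}$$
At the *start* of round $t$, the margin, total weight and distribution are
$$z_t(x)=\sum_{j<t}\alpha_ju_j(x),\qquad W_t=\sum_xD_0(x)w(z_t(x)),\qquad D_t(x)=\frac{D_0(x)w(z_t(x))}{W_t}.$$
The weak learner returns $u_t$, with edge $r_t=2\gamma_t\in(0,1)$ under $D_t$, and the algorithm takes the step $\alpha_t=a(r_t)$. The combined hypothesis is correct where the margin is positive and wrong where it is negative. Its error is measured under $D_0$.

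The *step rule* $a$ may be any continuous nondecreasing function that is $2$-Lipschitz on $[0,1/4]$ and satisfies
$$\nu r\le\tanh a(r)\le r$$
for a fixed $\nu\in(0,1]$. We call the resulting algorithm $\mathbf{MB}[a]$. We always have $a(r)\ge\nu r$, and $a(r)\le1.1r$ for $r\le1/4$.

In the notation of [DW00], $\alpha_t=\ln(1/\beta_t)$. **MadaBoost** has $\tanh a(r)=r$ and $\nu=1$. **MB:1/2** has $\tanh a(r)=1-\sqrt{1-r}$ and $\nu=1/2$. All implied constants below may depend on $\nu$.

### 2.2 The Exhaustive Learner

The exhaustive learner returns the first hypothesis in the list with the largest edge. A run with this learner is called *greedy*. Our upper bounds hold for any way of breaking ties.

The *clipped* version of $\mathbf{MB}[a]$ uses $\alpha_t=a(\min_{j\le t}r_j)$. This is the remedy of [DW00], applied whenever the advantage exceeds the value last used.

Our goal is to find out which advantage sequences greedy runs can have, and what clipping can cost.

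## 3 Prescribing the Advantages

**Theorem 1** *There is a constant $c_0=c_0(\nu)>0$ with the following property. Suppose that $\gamma>0$ and $\gamma^*_1,\dots,\gamma^*_T\in[\gamma,c_0]$ satisfy*
$$\left|\frac1{\gamma^*_{t+1}}-\frac1{\gamma^*_t}\right|\le c_0\gamma\qquad(1\le t<T).$$
*Then some greedy run of $\mathbf{MB}[a]$ has $T$ consecutive rounds with advantages exactly $\gamma^*_1,\dots,\gamma^*_T$. In each of these rounds the best hypothesis is unique.*

For example, take any Lipschitz function $f:[0,1]\to[1,\infty)$. The theorem applies to $\gamma_t^*=\gamma f(t/T)$ when $\gamma$ is small and $T$ is a sufficiently large multiple of $\gamma^{-2}$. Thus every such shape is possible on the usual time scale of boosting.

The idea is to push a small set $B$ to very negative margins. Because of the cap, later hypotheses can be correct on most of $B$ for a long time without changing its weight. They obtain an edge proportional to the probability of $B$, which we control by moving the other margins up or down. To keep the run greedy, each hypothesis also cancels its predecessor on half of the other points. This gives it an extra edge in its own round only.

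We describe instances as probability spaces. They become finite when we identify points on which all hypotheses agree.

### 3.1 The Preparatory Rounds

Let $c>0$ be sufficiently small in terms of $\nu$. In Section 3, implied constants do not depend on $c$. Fix $0<g\le c$ and $p\in\{0,g\}$; the choice $p=g$ is needed only in Section 5. Put
$$\delta=\nu/10,\qquad\mu=(1-2\delta)g,\qquad\rho_0=4/5,$$
and define $\rho_1$ by
$$\rho_0p+\rho_1(1-p-\mu)=(2-3\delta)g.\tag{2}$$
Then $0.9g\le\rho_1\le3g$.

The space has three regions $A_0,A_1,B$, with $A_0$ empty if $p=0$. Write $A=A_0\cup A_1$. The list begins with hypotheses
$$v_1,v_1',\dots,v_n,v_n',u_0,$$
all equal to $-1$ on $B$. Complements always come at the end of the list. Within $A_\ell$, the pairs $(v_i,v_i')$ are independent, with
$$(v_i,v_i')=\begin{cases}(1,1)&\text{with probability }\rho_\ell\theta_i,\\(1,-1)&\text{with probability }\rho_\ell(1-\theta_i)+(1-\rho_\ell)/2,\\(-1,1)&\text{with probability }(1-\rho_\ell)/2.\end{cases}$$
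Independently of the pairs, $u_0$ is set to $1$ with probability $\rho_\ell$, and otherwise to an independent uniform sign $\sigma_0$.

**Lemma 2** *For every $n\ge1$, the numbers $\theta_i\in[1/2,1]$ and the initial probabilities of the regions can be chosen so that the following hold.*

*(i) The greedy run selects the above hypotheses in order. Both $v_i$ and $v_i'$ have edge $\eta_i$ in their own rounds, and $u_0$ has edge $\eta_{n+1}$, where $4/5>\eta_1\ge\dots\ge\eta_{n+1}=(1-\delta)g$.*

*(ii) In each of these rounds, $D_t(B)\le(1-\delta/2)r_t$.*

*(iii) After $2n$ rounds, $A_0,A_1,B$ have probabilities $p,1-p-\mu,\mu$. The margin on $B$ is $-R$, where $R=2\sum_{i\le n}a(\eta_i)$. Under the current distribution conditioned on $A_\ell$, the margin $Z$ satisfies $\Pr\{Z\le M\}\le\exp(M-gR/50)$ for every $M$.*

*(iv) The means of $v_i$ and $v_i'$ on $A_\ell$ then lie in $[0,\rho_\ell]$. This remains true after further steps along hypotheses that, within $A_\ell$, are jointly independent of the $n$ pairs.*

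**Proof.** *Choice of parameters.* Take trial values $x_i\in[1/3,1]$ and $\theta_i\in[1/2,1]$, and give both members of pair $i$ the step $\ln(1/x_i)$. After complete pairs, margins on $A$ are nonnegative. Hence the weight $m_{\ell,i}$ of $A_\ell$ before pair $i$ satisfies
$$m_{\ell,i+1}=m_{\ell,i}\bigl(1-\rho_\ell\theta_i(1-x_i^2)\bigr).\tag{3}$$
Set $m_{0,n+1}=p$ and $m_{1,n+1}=1-p-\mu$, and solve (3) backwards. Give $B$ the weight $\mu$, which never changes. The distribution $D_0$ is obtained by normalizing $(m_{0,1},m_{1,1},\mu)$; we keep the unnormalized scale in our calculations.

Before pair $i$, the edge of $v_i$ is
$$\eta_i=\frac{\rho_0m_{0,i}+\rho_1m_{1,i}-\mu}{m_{0,i}+m_{1,i}+\mu}.$$
This is an average of $\rho_0,\rho_1,-1$, and each pair multiplies the weights of larger values by smaller factors. So $\eta_i$ is non-increasing, and (2) gives $\eta_{n+1}=(1-\delta)g$.

Fix $i$, and put
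$$I=\sum_\ell\rho_\ell m_{\ell,i},\qquad J=\frac12\sum_\ell(1-\rho_\ell)m_{\ell,i},\qquad \omega=\frac{1+\eta_i}{1-\eta_i}=\frac{I+J}{J+\mu}.$$
Let $x=\exp(-a(\eta_i))$, so that $1/3\le\omega^{-1/2}\le x<1$. A step $a(\eta_i)$ along $v_i$ multiplies the weights on $\{v_i=1\}$ by $x$. It changes the weight of $A\cap\{v_i=-1\}$ from $J$ to some $J'\in[J,J/x]$. If pair $i$ had parameter $\theta$, then $v_i'$ would now have edge $\eta_i$ exactly when
$$\theta Ix+J'=\omega\bigl(((1-\theta)I+J)x+\mu\bigr).\tag{4}$$

This linear equation has a unique solution $\theta$. Since $J\ge(m_{0,i}+m_{1,i})/10$ and $\mu$ is small,
$$(Ix+J)(J+\mu)-(I+J)(Jx+\mu)=(1-x)(J^2-I\mu)>0.$$
So the left side of (4) is the larger one at $\theta=1$, and the solution is below $1$. Dividing (4) by $x$ and using $J'/x\le\omega J$ gives $\theta\ge\omega(1-\theta)$. Therefore
$$\theta\ge1/2,\qquad\theta x^2\ge1-\theta.\tag{5}$$

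Replacing each trial pair $(x_i,\theta_i)$ by this $(x,\theta)$ defines a continuous map of $[1/3,1]^n\times[1/2,1]^n$ into itself. By Brouwer's theorem it has a fixed point, which we use. The trial steps are then the algorithm's steps, provided that the hypotheses are selected in order.

*The probability of $B$.* Between pairs the total weight is at least $1$, so $B$ has probability at most $\mu$. In the middle of pair $i$ its probability is at most $\mu/x_i$. If $\eta_i\le3g$, this is $(1-2\delta+O(g))g\le(1-\delta/2)\eta_i$. Otherwise it is at most $3\mu\le(1-2\delta)\eta_i$. This proves (ii).

*Selection in order.* The members of an unused pair have means $\rho_\ell$ and $\rho_\ell(2\theta_j-1)$ on $A_\ell$, and the unused $u_0$ has mean $\rho_\ell$.

For a completed pair $j$, condition on the region and all other coordinates. The outcomes $(1,-1)$ and $(-1,1)$ give the same value of $w$. By (1), the outcome $(1,1)$ gives $y$ times this value, for some $y\in[x_j^2,1]$. The conditional means of $v_j$ and $v_j'$ are therefore
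$$\frac{\rho_\ell\bigl(\theta_jy\pm(1-\theta_j)\bigr)}{1-\rho_\ell\theta_j(1-y)}.$$
By (5) they lie in $[0,\rho_\ell]$, which also proves (iv). During the preparatory rounds $y<1$ with positive probability, so the means on $A_\ell$ are strictly below $\rho_\ell$.

Thus unused hypotheses and members of completed pairs have edges between $-D_t(B)$ and
$$\bar r=\rho_0D_t(A_0)+\rho_1D_t(A_1)-D_t(B).$$
Members of completed pairs are strictly below $\bar r$, and by (ii) none of the complements is best. Before pair $i$ we have $\bar r=\eta_i$, so $v_i$ is selected. The same argument selects $u_0$ at the end.

Now consider the middle of pair $i$, and write $x=x_i$. The ratio of correct to incorrect weight for $v_i$ lies in $[\omega x^2,\omega)$, so its edge lies in $[0,\eta_i)$. To see that $v_i'$ is selected, it remains to prove $\bar r\le\eta_i$.

Let $\lambda_\ell$ be the factor by which the step along $v_i$ changed the weight of $A_\ell$. We must show that
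$$\sum_\ell(\rho_\ell-\eta_i)\lambda_\ell m_{\ell,i}\le(1+\eta_i)\mu.\tag{6}$$
Equality would hold if both factors were $1$. We have
$$(1+\rho_\ell)x+1-\rho_\ell\le2\lambda_\ell\le(1+\rho_\ell)x+(1-\rho_\ell)/x.$$
If $\rho_\ell\ge\eta_i$, then $x\ge(1-\rho_\ell)/(1+\rho_\ell)$, and the upper bound gives $\lambda_\ell\le1$. This proves (6) when $\rho_1\ge\eta_i$. Otherwise $A_0$ is nonempty, $\lambda_0\le1$, and
$$2(\lambda_0-\lambda_1)\le(1-x)\left(\frac{1-\rho_0}{x}-\rho_0+\rho_1\right)\le0.$$
The left side of (6) is then at most $\lambda_0(1+\eta_i)\mu$. This proves (i).

*The margins.* Under the distribution after $2n$ rounds, the pairs remain independent within $A_\ell$. Pair $i$ equals $(1,1)$ with probability at least $\rho_\ell\theta_ix_i^2\ge g/20$. Also $1-x_i^2\ge0.8a(\eta_i)$, because $a(\eta_i)\le\ln3$. Hence $\mathbb Ee^{-Z}\le e^{-gR/50}$, and Markov's inequality completes (iii). □

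### 3.2 The Prescribed Rounds

Renumber the rounds so that $u_0$ is used in round $0$, with edge $r_0=(1-\delta)g$. Let $r_1,\dots,r_T\in[g,c]$ satisfy
$$r_1=g,\qquad|1/r_{t+1}-1/r_t|\le cg\quad(1\le t<T),\tag{7}$$
and put $\alpha_t=a(r_t)$. Let $M=1$ if this sequence is nondecreasing, and $M=\sum_{t=0}^T\alpha_t$ otherwise.

**Lemma 3** *Suppose that the number $R$ in Lemma 2 satisfies*
$$\sum_{t=1}^{T-1}\alpha_t\le R+\alpha_0,\qquad gR\ge50\bigl(M+2\ln(1/g)\bigr).\tag{8}$$
*Then we can subdivide the points and add hypotheses $u_1,\dots,u_T$, with their complements, so that the following hold.*

*(i) The greedy run is unchanged through round $0$. In round $t=1,\dots,T$, the unique best hypothesis is $u_t$, with edge $r_t$.*

*(ii) All of $u_1,\dots,u_T$ are correct on one fixed half of $B$.*

*(iii) After each of the rounds $0,\dots,T$, the margin on $A$ is at least $Z-M$.*

**Proof.** *Definition on $A$.* Put $r_t=r_T$ for $t>T$. Split $A$ by an independent fair bit. On the first half, group the rounds into pairs $(1,2),(3,4),\dots$. On the second half, set $u_1=-\sigma_0$ and use the pairs $(2,3),(4,5),\dots$.

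Each pair $(t,t+1)$ uses fresh randomness. With probability $1-|q_t|$, set $(u_t,u_{t+1})=(\sigma,-\sigma)$ for a uniform sign $\sigma$. Otherwise set both values to the sign of $q_t$. Choose $q_t$ so that
$$\mathbb E\exp(-\alpha_tu_t-\alpha_{t+1}u_{t+1})=r_t/r_{t+2}.\tag{9}$$

This is possible with $|q_t|=O(cg)$. Indeed, (7) shows that the right side is $1+O(cgr_t)$ and that $|\alpha_{t+1}-\alpha_t|=O(cgr_t)$. For $q_t=0$ the left side is $\cosh(\alpha_{t+1}-\alpha_t)=1+O(cgr_t)$. The outcomes $(1,1)$ and $(-1,-1)$ give factors $1-\Omega(r_t)$ and $1+\Omega(r_t)$, so a probability $O(cg)$ of one of them suffices.

If the sequence is nondecreasing, then $q_t\ge0$. A completed pair then lowers a margin by at most $\alpha_{t+1}-\alpha_t$, and the total decrease is at most $4\max_t\alpha_t\le1$. This proves (iii) in that case. In the other case (iii) is immediate.

*Weights.* Use the prescribed steps $\alpha_t$. However we define the new hypotheses on $B$, its margins are nonpositive at the start of rounds $1,\dots,T$, by (8). Its weights therefore stay fixed.

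On $A$, first calculate with $e^{-z}$ in place of $w(z)$. Within each half of each $A_\ell$, these weights preserve the independence of the pairs. They differ from the true weights only on $\{Z\le M\}$, where they are larger. By Lemma 2(iii), (8) and independence, this event has relative weight at most $g^2$ in every round. The substitution therefore changes the weight of each such half by a factor $1+O(g^2)$, and every mean on it by $O(g^2)$.

The factors (9) telescope. The initial steps and an unfinished pair contribute a factor $1+O(c)$. Hence each half of $A_\ell$ has weight
$$(1+O(c))\,\frac{m_{\ell,n+1}}2\cdot\frac g{r_t}$$
at the start of round $t\ge1$. It follows that
$$W_t=(1+O(c))\frac g{r_t},\qquad D_t(A_\ell)=(1+O(c))m_{\ell,n+1},\qquad D_t(B)=(1-2\delta+O(c))r_t.\tag{10}$$

*Edges on $A$.* Let $K_t(u)=\sum_{x\in A}D_t(x)u(x)$. On either half of $A$, the members of an unused pair have mean $O(cg)$. So do the members of a completed pair, since its two steps differ by $O(cg)$. For an unfinished pair $(t-1,t)$, the means of $u_{t-1}$ and $u_t$ are
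$$-\tanh\alpha_{t-1}+O(cg)\qquad\text{and}\qquad\tanh\alpha_{t-1}+O(cg).$$

The exception is $u_1$ on the second half. Its mean there on $A_1$ is $\alpha_0+O(g^2)$ in round $1$, and $\alpha_0-\alpha_1+O(g^2)$ afterwards. On $A_0$, which has probability $O(g)$, its mean is $O(g)$. Note that $0\le\alpha_1-\alpha_0\le2\delta g$.

Each half has probability $1/2+O(c)$, so $K_t(u_t)=\alpha_{t-1}/2+O(cr_t)$. Since $\alpha_{t-1}\ge0.9\nu r_t=9\delta r_t$, we obtain
$$4\delta r_t\le K_t(u_t)\le0.7r_t,\qquad-0.7r_t\le K_t(u_j)\le O(cg)\quad(j\ge1,\ j\ne t).\tag{11}$$

*Definition on $B$.* Put $b_t=(r_t-K_t(u_t))/D_t(B)$. By (10) and (11), $0\le b_t\le1$. Identify $B$ with $[0,1]$ under the uniform distribution, and let $u_t=1$ exactly on $[0,(1+b_t)/2]$. This gives (ii), and it makes the edge of $u_t$ in round $t$ exactly $r_t$.

*Greediness.* Up to the start of round $0$, every new hypothesis has mean $O(cg)$ on $A$. The absolute value of its edge is thus at most the probability of $B$ plus $O(cg)$. By Lemma 2(ii), the earlier selections are unchanged.

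Consider a round $t\ge1$. By (10) and (11), every $u_j$ with $j\ge1$ and $j\ne t$ has edge between $-0.7r_t$ and $(1-2\delta+O(c))r_t$.

For $u=v_i$ or $v_i'$, Lemma 2(iv), (2) and (10) give
$$0\le K_t(u)\le(2-3\delta+O(c))g.\tag{12}$$
The calculation made for $u_1$ also gives
$$K_t(u_0)=(2-3\delta+O(c))g+\begin{cases}-\alpha_0,&t=1,\\(\alpha_1-2\alpha_0)/2,&t\ge2.\end{cases}$$
The last term lies in $[-1.1g,0]$, because $\alpha_1-\alpha_0\le2\delta g\le\alpha_0\le1.1g$. So (12) holds for $u_0$ too. These hypotheses all equal $-1$ on $B$, and $g\le r_t$. Their edges therefore lie between $-D_t(B)$ and $(1-\delta+O(c))r_t$.

For small $c$, all the edges just considered have absolute value below $r_t$. This proves (i). □

**Proof of Theorem 1.** Take $c_0=c/2$, $g=2\gamma$ and $p=0$. Precede the desired edges $2\gamma_t^*$ by a sequence that rises from $g$ to $2\gamma_1^*$ and obeys (7). Since $R\ge2n\nu(1-\delta)g$, condition (8) holds for large $n$. Now apply Lemma 3. □

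**Remark.** By (10), the product $\gamma_tW_t$ is nearly constant during the prescribed rounds. In particular, $W_t$ can grow by an arbitrarily large factor over a stretch of decreasing advantages. Thus even a greedy run has no multiplicative decrease of $W_t$ that is valid on all such stretches.

## 4 How Fast Can the Advantage Grow?

From now on $c$ is fixed. We will use the *ramp*
$$1/r_t=\max\{1/g-(t-1)cg,\ 1/c\}\qquad(t\ge1).\tag{13}$$
It satisfies (7) and reaches $c$ in $O(g^{-2})$ rounds. The steps up to that point sum to $O(g^{-1}\ln(1/g))$.

### 4.1 A Square Root Law

**Theorem 4**

*(i) In every greedy run of $\mathbf{MB}[a]$, and for all rounds $s$ and $s+n$ with $n\ge1$,*
$$\gamma_{s+n}\le88\sqrt{n/\nu}\;\gamma_s.$$

*(ii) For every sufficiently small $\gamma$, there is a greedy run in which the advantage rises from $\gamma$ to $c_0$ in $O(\gamma^{-2})$ rounds. The whole run has $O(\gamma^{-2}\ln(1/\gamma))$ rounds, and its error is at least $\gamma^{O(1)}$ after each of them.*

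Taking $\gamma$ to be a suitable multiple of $n^{-1/2}$ shows that the largest growth factor within $n$ rounds is $\Theta(\sqrt n)$. Part (i) also shows that the bound $c_0\gamma$ on the increments in Theorem 1 is optimal up to a constant factor.

For (i) we use the potential
$$\phi(z)=\int_z^\infty w(y)\,dy=w(z)+\max(-z,0),\qquad\Phi_t=\sum_xD_0(x)\phi(z_t(x)).$$
Integrating (1) gives $\phi(z+d)-\phi(z)\le w(z)(e^{-d}-1)$ for all real $d$. Hence
$$\Phi_t-\Phi_{t+1}\ge W_t(1-\cosh\alpha_t+r_t\sinh\alpha_t).\tag{14}$$
The right side equals $W_t\sinh\alpha_t\,(r_t-\tanh(\alpha_t/2))$. For $r_t\le1/4$ it is at least $0.4W_t\alpha_tr_t$.

We also need a bound in the other direction:
$$w(z)\ln\frac{w(z)}{w(z')}-w(z)+w(z')\le\phi(z')-\phi(z)+w(z)(z'-z).\tag{15}$$
By direct substitution, the right side exceeds the left by $(1-w(z))\max(-z',0)$.

**Proof of Theorem 4.** (i) Write $g=r_s$ and $G=22g\sqrt{n/\nu}$. If $G>1/4$, the claim follows from $r_{s+n}<1$. Assume $G\le1/4$, and rescale the weights so that $W_s=1$.

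We prove by induction that $W_t\ge1/2$ and $r_t\le G$ for $s\le t\le s+n$. This is clear for $t=s$. For $t>s$, let $L=\sum_{s\le j<t}\alpha_j$. Every hypothesis has edge at most $g$ in round $s$. Summing (15) with $z=z_s(x)$ and $z'=z_t(x)$, and using the log-sum inequality and (14), we get
$$0\le\ln\frac1{W_t}-1+W_t\le\Phi_t-\Phi_s+gL\le gL-\frac15\sum_{s\le j<t}\alpha_jr_j.\tag{16}$$
Thus $L^2/n\le\sum\alpha_j^2\le1.1\sum\alpha_jr_j\le5.5gL$, and so $L\le6gn$. Since $6g^2n<\ln2-1/2$, inequality (16) implies $W_t>1/2$. It also implies
$$\nu r_{t-1}^2\le\alpha_{t-1}r_{t-1}\le30g^2n.$$

By (1), the last step changes each probability by a factor between $e^{-2\alpha_{t-1}}$ and $e^{2\alpha_{t-1}}$. It therefore changes each edge by at most $e^{2\alpha_{t-1}}-1\le3r_{t-1}$. Hence $r_t\le4r_{t-1}\le G$, which completes the induction.

(ii) Take $g=2\gamma$ and $p=0$, and follow (13) until it reaches $c$. The preparatory edges lie in $[0.9g,3g]$, so $R=\Theta(ng)$. Let $n$ be a sufficiently large multiple of $g^{-2}\ln(1/g)$. Then (8) holds with $M=1$, and $R$ exceeds the sum of all steps of the ramp.

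Lemma 3 gives the required run, and $B$ is misclassified throughout it. Each factor in (3) for $A_1$ is $1-O(g^2)$. The initial probability of $B$ is therefore at least $\mu\exp(-O(ng^2))=g^{O(1)}$. □

### 4.2 Can AdaBoost Do the Same?

For comparison, remove the cap and use the weights $e^{-z}$. The following proof adapts Lemmas 3–5 of [MRS13].

**Proposition 5** *Consider a greedy run with weights $e^{-z}$ and steps given by $\tanh\alpha_t=\nu r_t$. For $s\le t$,*
$$\gamma_t\le4(t-s+1)^{\nu/(2+\nu)}\gamma_s.$$
*For* **AdaBoost***, where $\nu=1$, the error after round $t$ is also at most $\exp(-\gamma_t^3/(2\gamma_s))$.*

**Proof.** Put $\kappa=1-\nu/2$. Comparing power series term by term gives
$$\ln\frac{W_j}{W_{j+1}}=\sum_{k\ge1}\frac{\nu^k-\nu^{2k}/2}{k}r_j^{2k}\ge\kappa\sum_{k\ge1}\frac{\nu^{2k-1}}{2k-1}r_j^{2k}=\kappa\alpha_jr_j.$$
So the total weight decreases, and it bounds the error. We prove the second claim for $W_{t+1}$. We may then assume in both claims that $r_t$ is the largest of $r_s,\dots,r_t$.

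Let $L_j=\sum_{i=j}^t\alpha_i$ and $Q_j=\sum_{i=j}^t\alpha_ir_i$. Jensen's inequality under $D_j$ and greediness give
$$\kappa Q_j\le\ln(W_j/W_{t+1})\le r_jL_j.$$
For $s\le j<t$ we have $\alpha_j\le\alpha_t$, and therefore
$$\frac{Q_{j+1}}{Q_j}\le1-\frac{\kappa\alpha_j}{L_j}\le\left(\frac{L_{j+1}+\alpha_t}{L_j+\alpha_t}\right)^\kappa.$$
Multiplying these inequalities yields
$$\alpha_tr_t\le Q_s(2\alpha_t/L_s)^\kappa.\tag{17}$$

Write $K=r_t/r_s$ and $n=t-s+1$. From (17) and $\kappa Q_s\le r_sL_s$ we get $K\le(2^\kappa/\kappa)(L_s/\alpha_t)^{1-\kappa}$. Chebyshev's sum inequality gives $\sum_{j=s}^tr_j\le nQ_s/L_s\le nr_s/\kappa$. Convexity of $\operatorname{artanh}$ gives $\alpha_j/\alpha_t\le r_j/r_t$, so $L_s/\alpha_t\le n/(\kappa K)$. Hence
$$K\le4n^{(1-\kappa)/(2-\kappa)}=4n^{\nu/(2+\nu)}.$$

For $\nu=1$, substitute $L_s\ge Q_s/(2r_s)$ in (17). This gives $Q_s\ge r_t^3/(4r_s)$, and the second claim follows from $W_{t+1}\le e^{-Q_s/2}$. □

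Without the cap, the growth exponent is thus at most $1/3$ for full steps and $1/5$ for half steps, and it tends to $0$ with $\nu$. With the cap it is exactly $1/2$ for every fixed $\nu$.

## 5 The Cost of Clipping

We now place a temporary fall of the advantage between two long stretches of constant-order advantages. Clipping makes the effect of the fall permanent.

**Theorem 6** *For every sufficiently small $\gamma$ and every integer $n\ge\gamma^{-2}$, there are an instance and an accuracy $\epsilon$, with $\ln(1/\epsilon)=\Theta(n)$, such that the following hold for the exhaustive learner.*

*(i) $\mathbf{MB}[a]$ reaches error at most $3\epsilon/4$ in $O(n)$ rounds. Its smallest advantage in these rounds is $\gamma$.*

*(ii) The clipped version has error at least $\epsilon$ after each of its first $\Omega(n/\gamma)$ rounds.*

The choice $n=\lceil\gamma^{-2}\rceil$ gives the gap between $O(n)$ and $\Omega(n^{3/2})$ stated in the introduction.

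**Proof.** Apply Lemma 2 with $n$ pairs, $(1-\delta)g=2\gamma$ and $p=g$. Let $\epsilon$ be the initial probability of $B$.

We first estimate $R$ and $\epsilon$. The ratio $Y_i=m_{0,i}/m_{1,i}$ satisfies $Y_{n+1}\ge g$. By (3),
$$Y_i/Y_{i+1}\ge1+(\rho_0-\rho_1)\theta_i(1-x_i^2)\ge1+\nu\eta_i/4.$$
Since $\eta_i\ge0.9g$, we have $Y_i\ge1$ for all but the last $O(g^{-1}\ln(1/g))\le n/2$ indices. Whenever $Y_i\ge1$, we have $\eta_i\ge1/3$. Consequently
$$\nu n/3\le R\le2n\ln3,\qquad Y_1\ge e^{\Omega(n)}.$$
The initial total weight thus lies between $e^{\Omega(n)}$ and $9^n$. As $\epsilon$ is $\mu$ divided by this weight, $\ln(1/\epsilon)=\Theta(n)$.

(i) Follow (13), including its constant part. Let $T$ be the first index with $\sum_{t=1}^T\alpha_t>R+\alpha_0$. Then $T=O(g^{-2}+R)=O(n)$. Both conditions in (8) hold with $M=1$, so Lemma 3 applies.

After round $T$, half of $B$ has positive margin, by Lemma 3(ii). A misclassified point of $A$ must have $Z\le1$, by Lemma 3(iii). These points had weight at most $g^2$ after the $n$ preparatory pairs, so their initial weight is at most $eg^2\le\mu/4$. The error is therefore at most $3\epsilon/4$. The smallest edge of the run is $r_0=2\gamma$.

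(ii) The first $2n+1$ edges are non-increasing, so clipping changes nothing in these rounds. Every point of $B$ is misclassified after each of them, and ends with margin $-R-\alpha_0$. All later clipped steps are at most $\alpha_0\le2.2\gamma$. Whichever hypotheses are selected, all of $B$ remains misclassified for another $\lfloor R/\alpha_0\rfloor=\Omega(n/\gamma)$ rounds. □

**Remark.** Clipping is not needed for the worst-case guarantee. The bracket in (14) increases with $\alpha_t$ up to $\operatorname{artanh}r_t$, and at $\alpha_t=\nu r_t$ it is already at least $\nu r_t^2/4$. Since $\Phi_1=1$, every run satisfies $\sum_tW_t\gamma_t^2\le1/\nu$, for any weak learner and any order of the advantages. As $W_t$ bounds the error, some combined hypothesis has error below $\epsilon$ once $\sum_t\gamma_t^2>1/(\nu\epsilon)$. This is a standard potential argument (compare [BS07, KK09]), and we do not claim it as new.

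## 6 Concluding Remarks

Choosing the best weak hypothesis does not justify the monotonicity condition of [DW00], even approximately. The advantages can follow any small, slowly varying sequence, and their largest growth within $n$ rounds is $\Theta(\sqrt n)$. Enforcing monotonicity by clipping can cost a polynomial factor in the number of rounds, so our results favor using the observed advantages.

Our instances are designed for the purpose. They use nonuniform initial distributions and special hypothesis classes, and the prescribed sequence starts only after a preparatory phase. They are therefore consistent with the decreasing advantages reported in experiments. We do not know whether similar behavior is possible for decision stumps, which sequences can occur from the first round, or whether clipping can cost more than a factor of order $1/\gamma$ with an exhaustive learner.
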